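# The Predictive Space of a Distribution

Claude

*Autonomous unpublished manuscript*

### or

### If y is not Gaussian, how well can any x predict it?

**Abstract**

Robertson and Wright (2012) showed that the $R^2$ of a predictive system for $y_t$ lies between the values $R_F^2$ and $R_N^2$ given by two ARMA representations, provided that no predictor cancels from the reduced form. Autocovariances yield nothing better, and one cancelling predictor destroys the upper bound. We improve the theorem by using the whole distribution of $y_t$. Under the original assumptions, which include an IID ARMA innovation, we obtain an upper bound that is strictly smaller for every non-Gaussian innovation. If $y_t$ has all exponential moments, the exact range of $R^2$ is $[R_F^2,\,R_F^2+\kappa(R_N^2-R_F^2)]$, where $\kappa$ is the variance share of the largest Gaussian component of the innovation. With arbitrarily many predictors, and arbitrary cancellation of non-zero roots, the supremum is $R_F^2+\kappa(1-R_F^2)$. Independent structural shocks or infinitely divisible disturbances can replace the tail condition, but an exactly solved example shows that it cannot simply be dropped. We also give bounds for any number of predictors when no ARMA innovation is IID.

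## 1 Introduction

Suppose that a stationary series $y_t$ is predicted, up to an IID error, by $r$ unobserved autoregressive variables. How large can the $R^2$ of that regression be, given what we can learn from $y_t$ alone?

The main result of Robertson and Wright (2012, henceforth RW), their Proposition 1, is that

$$R_F^2\le R^2\le R_N^2. \tag{1}$$

The bounds are the $R^2$s of the fundamental ARMA$(p,q)$ representation and of the representation in which every MA root is inverted. Mitchell, Robertson and Wright (2019) develop these bounds further and allow for time-varying parameters. In stochastic realisation theory, (1) reflects the ordering of minimal state space models between the forward and backward Kalman filters (Faurre, 1976; Lindquist and Picci, 2015).

These bounds use second moments, and among such bounds (1) is the best possible. It is also fragile, because it needs $r=q$. A single extra predictor whose root cancels from the reduced form, as in the "nonbasic" representations of Lippi and Reichlin (1994), can take $R^2$ arbitrarily close to one without changing any autocovariance.

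However, the history of $y_t$ reveals its entire distribution, and RW's disturbances are independent over time. We show that these two facts give both a tighter bound and a bound that survives cancellation.

Our first result adds no assumption to those of RW. It replaces $R_N^2$ by a bound built from a conditional expectation. When the ARMA innovation is IID, the new bound is strictly smaller unless that innovation is Gaussian.

Our central result finds the exact range of $R^2$ for every number of predictors, under a regularity condition that can be stated in terms of the tails of $y_t$. Let $\kappa$ be the largest share of the IID innovation's variance that can be split off as an independent Gaussian term. Then the attainable gain over the ARMA forecast is exactly $\kappa$ times the gain that second moments would allow. If the innovation is bounded, for example, there is no gain at all. Two further results cover series that have no IID innovation.

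That non-Gaussianity helps identification is an old idea. Gaussian components play a decisive role in Reiersøl (1950). IID moving average representations of non-Gaussian series are essentially unique (Findley, 1986; Cheng, 1992), so all-pass filters create dependence that autocovariances miss (Breidt, Davis and Trindade, 2001). Related results identify structural VARMA models (Gouriéroux, Monfort and Renne, 2020) and VARs with hidden components (Geiger et al., 2015). Those time series results compare models with a single shock or with mutually independent shocks. Here one series is driven by $r+1$ disturbances that may depend on each other in any way. The difference matters: we construct a series of IID exponential variables that a single autoregressive predictor forecasts almost perfectly.

Section 2 sets out the framework and Section 3 states the results. Section 4 gives two examples, Section 5 discusses uses and limits, and Section 6 concludes. Proofs are in the Appendix.

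## 2 ARMA Representations and Predictive Systems

### 2.1 The Fundamental and Nonfundamental Representations

Let $y_t$ be strictly stationary, with mean zero and fundamental representation

$$\lambda(L)y_t=\theta(L)\varepsilon_t,\qquad \lambda(L)=\prod_{i=1}^p(1-\lambda_iL),\quad \theta(L)=\prod_{i=1}^q(1-\theta_iL). \tag{2}$$

The two polynomials are real and coprime, $0<|\lambda_i|,|\theta_i|<1$, and $0\le p\le q$. The innovation $\varepsilon_t$ is white noise with variance $\sigma_\varepsilon^2>0$. RW take it to be IID. We do so only where stated.

Let $\theta^N(L)=\prod_i(1-\theta_i^{-1}L)$. The minimum variance nonfundamental representation is

$$\lambda(L)y_t=\theta^N(L)\eta_t,\qquad \eta_t=\Big(\prod_{i=1}^q(-\theta_i)\Big)\,\theta(L^{-1})^{-1}\lambda(L)y_{t+q}. \tag{3}$$

The process $\eta_t$ is white noise with variance $\sigma_\eta^2=\sigma_\varepsilon^2\prod_i|\theta_i|^2$. The bounds in (1) are

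$$R_F^2=1-\sigma_\varepsilon^2/\sigma_y^2,\qquad R_N^2=1-\sigma_\eta^2/\sigma_y^2. \tag{4}$$

### 2.2 A Predictive System for $y_t$

A predictive system with $r$ predictors is

$$y_t=\boldsymbol\beta'\mathbf x_{t-1}+u_t,\qquad \mathbf x_t=\Lambda\mathbf x_{t-1}+\mathbf v_t. \tag{5}$$

Its predictive $R^2$ is $1-\sigma_u^2/\sigma_y^2$. We use real coordinates and do not require $\Lambda$ to be diagonalisable.

**Assumption A1:** *The eigenvalues of $\Lambda$ lie inside the unit circle, and $\mathbf x_t$ is the stationary solution.*

**Assumption A2:** *The vectors $\mathbf w_t=(u_t,\mathbf v_t')'$ are IID, with mean zero and finite variance.*

We say that the system *generates* $y$ if its output has the same distribution, as a process, as $y$. When studying such a system we identify $y$ with its output.

### 2.3 The Predictive System and its Hidden Roots

For an IID sequence of random real polynomials $Z_t(z)=\sum_jZ_{j,t}z^j$ of bounded degree, write

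$$[Z]_t=\sum_jZ_{j,t-j}.$$

Thus $Z_t$ lists the effects of the date-$t$ disturbances at successive lags. For any fixed polynomial $m$ we have $[mZ]_t=m(L)[Z]_t$.

Appendix A.1 shows that a system that generates $y$ has $r\ge q$ and satisfies

$$\det(I-\Lambda L)=\lambda(L)\mu(L),\qquad \mu(L)=\prod_{j=1}^{r-q}(1-\mu_jL),\qquad \mu(L)\lambda(L)y_t=[Z]_t. \tag{6}$$

Here $Z_t$ is linear in $\mathbf w_t$, has degree at most $r$, and satisfies $Z_t(0)=u_t$. Conversely, any such $\mu$ and $Z_t$ define a system with $r$ predictors. We call the $\mu_j$ the *hidden roots*, since they cancel from (2).

**Assumption A3:** *No hidden root is zero.*

This is RW's Assumption A6. It is vacuous when $r=q$, and when $p=q$ it says that $\Lambda$ is nonsingular. Without it there can be no upper bound below one: replacing $Z_t(z)$ by $zZ_{t+1}(z)$ adds one predictor, leaves $y$ unchanged, and gives $R^2=1$. The assumption necessarily fails if $p>q$, which is why we take $p\le q$.

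RW's assumptions imply A1 to A3, together with $p=q=r$. We do not assume that the eigenvalues are distinct, or that there is no cancellation.

## 3 The Predictive Space

**Definition 1 (The predictive space of a distribution)** *$\mathbb P_r(y)$ is the set of systems with $r$ predictors that satisfy A1 to A3 and generate $y$.*

RW's predictive space requires only that a system match the autocorrelations of $y$.

**Definition 2 (The Gaussian share)** *Let $e$ have mean zero and variance $\sigma^2>0$. Its Gaussian share $\kappa(e)$ is the largest $c\in[0,1]$ such that $e$ is distributed as $U+g$, with $U$ and $g$ independent and $g\sim N(0,c\sigma^2)$.*

Throughout, Gaussian variables may be degenerate. Let $\phi$ be the characteristic function of $e$. The condition on $c$ is that $\phi(s)\exp(c\sigma^2s^2/2)$ be a characteristic function, so the maximum is attained by Lévy's continuity theorem. Moreover,

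$$\kappa(e)\le\frac{-2\log|\phi(s)|}{\sigma^2s^2}\qquad\text{for every }s\ne0. \tag{7}$$

The share equals one only for Gaussian $e$. It is zero for bounded, discrete, exponential, Laplace and Student $t$ variables.

### 3.1 Tighter univariate bounds for the predictive $R^2$

Let $\mathcal H_t=\sigma(y_s:s<t)$ and $\mathcal G_t=\sigma(\eta_s:s\ge t)$. By (3), $\mathcal G_t$ is also generated by the variables $\lambda(L)y_s$ with $s\ge t+q$. Define

$$R_-^2=\frac{\operatorname{var}E(y_t\mid\mathcal H_t)}{\sigma_y^2},\qquad R_+^2=1-\frac{\operatorname{var}E(y_t\mid\mathcal G_t)}{\sigma_y^2}. \tag{8}$$

Both depend only on the distribution of $y$.

**Proposition 1 (Distributional bounds for the predictive $R^2$)** *Every system in $\mathbb P_q(y)$ satisfies*

$$R_F^2\le R_-^2\le R^2\le R_+^2\le R_N^2. \tag{9}$$

*If $q\ge1$ and $\varepsilon_t$ is IID, then $R_+^2=R_N^2$ if and only if $\varepsilon_t$ is Gaussian.*

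**Proof.** Appendix A.2. ■

The lower bound is the familiar observation that the best univariate forecast may be nonlinear (see Rosenblatt, 2000). The upper bound builds on the step in RW's proof which shows that $\eta_t$ involves only current and future disturbances. RW conclude that $\mathbf x_{t-1}$ is uncorrelated with $\eta_t$. In fact it is independent of the whole of $\mathcal G_t$, so anything that $\mathcal G_t$ explains about $y_t$ must come from the prediction error. The improvement is

$$R_N^2-R_+^2=\frac{\operatorname{var}E(y_t-\eta_t\mid\mathcal G_t)}{\sigma_y^2}. \tag{10}$$

RW attain $R_N^2$ with a system driven by $\eta_t$. When $\varepsilon_t$ is IID and non-Gaussian, $\eta_t$ is uncorrelated but not independent over time, so that system violates A2.

### 3.2 Regular Systems

**Definition 3 (Regularity)** *A system that generates $y$ is regular if at least one of the following holds:*

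*(i) $E\exp(c|y_t|)<\infty$ for every $c>0$;*

*(ii) $\mathbf w_t$ is a linear function of finitely many mutually independent shocks, each with mean zero and finite variance;*

*(iii) $\mathbf w_t$ is infinitely divisible.*

Condition (i) concerns the observed series alone. When it holds, every system that generates $y$ is regular, however its disturbances depend on each other. Conditions (ii) and (iii) allow heavy tails. The first is usual in structural models, and the second includes multivariate Student $t$ disturbances.

### 3.3 The exact range of $R^2$, for any number of predictors

Let $\vartheta(L)$ be a real polynomial obtained from $\theta(L)$ by inverting some, all or none of the $\theta_i$. It defines a white noise $e_t$ through $\lambda(L)y_t=\vartheta(L)e_t$. Write $R_e^2=1-\sigma_e^2/\sigma_y^2$, which lies in $[R_F^2,R_N^2]$.

**Proposition 2 (The exact range of the predictive $R^2$)** *Suppose that $e_t$ is IID, and let $\kappa=\kappa(e_t)$. Fix $r\ge q$ and a real polynomial $\mu(L)=\prod_{j=1}^{r-q}(1-\mu_jL)$ with $0<|\mu_j|<1$. Put $h=\prod_j|\mu_j|^2$, with $h=1$ if $r=q$. The values of $R^2$ taken by regular systems in $\mathbb P_r(y)$ with these hidden roots are exactly those satisfying*

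$$(1-\kappa)R_e^2+\kappa R_F^2\ \le\ R^2\ \le\ (1-\kappa)R_e^2+\kappa\big\{1-h(1-R_N^2)\big\}. \tag{11}$$

**Proof.** Appendices A.3 and A.4. ■

RW's setting is $e_t=\varepsilon_t$. For $r>q$ the product $h$ can take any value in $(0,1)$, which gives the following.

**Corollary 1 (IID fundamental innovations)** *Let $\varepsilon_t$ be IID with Gaussian share $\kappa$, and consider the regular systems in $\mathbb P_r(y)$.*

*a) For $r=q$, the range of $R^2$ is $\big[R_F^2,\ R_F^2+\kappa(R_N^2-R_F^2)\big]$.*

*b) For each $r>q$, if $\kappa>0$, the range is $\big[R_F^2,\ R_F^2+\kappa(1-R_F^2)\big)$.*

*c) If $\kappa=0$, then $R^2=R_F^2$ for every $r$.*

Part a) shrinks RW's interval by the factor $\kappa$. Parts b) and c) remove the need to know the number of predictors.

The reason is that every regular system splits into two independent parts. One has a single shock and exactly the impulse response of the ARMA representation driven by $e_t$. The other is Gaussian, and accounts for at most a share $\kappa$ of the variance. Only in the Gaussian part can information be made to arrive earlier or later without altering the distribution of $y$.

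### 3.4 Series without an IID Innovation

A system with several non-Gaussian shocks will typically have no ARMA representation with IID innovations. Its upper bound can still be made to survive cancellation.

Call a process $Y_t$ *finitely dependent* if, for some $d$ and all $t$, the families $(Y_s)_{s\le t}$ and $(Y_s)_{s>t+d}$ are independent. Let $\nu(L)=\prod_{j=1}^k(1-\nu_jL)$, with $0<|\nu_j|<1$, be any real polynomial for which $\nu(L)\lambda(L)y_t$ is finitely dependent. This is a condition on the distribution of $y$. By (6), such a $\nu$ exists whenever some $\mathbb P_r(y)$ is non-empty, and $\nu=1$ will do if $\mathbb P_q(y)$ is non-empty.

Define $R_+^2(\nu)$ as in (8), with $\mathcal G_t$ replaced by

$$\mathcal G_t^\nu=\sigma\big(\nu(L)\lambda(L)y_s:\ s\ge t+q+k\big).$$

In particular $R_+^2(1)=R_+^2$.

**Proposition 3 (Bounds that do not depend on $r$)** *For every $r$, every regular system in $\mathbb P_r(y)$ satisfies*

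$$R_-^2\le R^2\le R_+^2(\nu)+\kappa(\varepsilon_t)\,(1-R_F^2). \tag{12}$$

*Furthermore $R_+^2(\nu)\le1-(1-R_N^2)\prod_j|\nu_j|^2<1$.*

**Proof.** Appendix A.5. ■

If $y_t$ is bounded, then so is $\varepsilon_t$. Hence $\kappa(\varepsilon_t)=0$ and every system is regular.

**Corollary 2 (Bounded series)** *If $y_t$ is bounded and some system with $q$ predictors generates it, then (9) holds throughout $\mathbb P_r(y)$ for every $r$.*

For a large class of bounded series the range collapses to a point.

**Proposition 4 (Point identification of $R^2$)** *Suppose that $\lambda(L)y_t=\sum_{i=1}^s\gamma_i(L)e_{i,t}$, where the $e_{i,t}$ are mutually independent, bounded IID sequences with mean zero. Suppose that each real polynomial $\gamma_i$ has degree exactly $q$ and $\gamma_i(0)\ne0$. Then, for every $r$, every system in $\mathbb P_r(y)$ has*

$$R^2=1-\frac{1}{\sigma_y^2}\sum_{i=1}^s\gamma_i(0)^2\operatorname{var}(e_{i,t}).$$

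**Proof.** Appendix A.6. ■

The competing systems need not have independent shocks. As an example, let $y_t=(1-\tfrac12L)e_{1,t}+(\tfrac12-L)e_{2,t}$, with bounded shocks of unit variance. The bounds (1) give $0.2\le R^2\le0.8$ for one predictor. Proposition 4 gives $R^2=0.5$ for any number of predictors.

## 4 Illustrative Examples

### 4.1 An Analytical Example: Exponential Innovations

An exponential innovation has $\kappa=0$, so no regular system improves on the ARMA forecast. But it has only some exponential moments, which leaves room for systems that are not regular. We can find the range of $R^2$ over all systems.

**Proposition 5 (The range of $R^2$ for exponential innovations)** *Let $\varepsilon_t+1$ be IID standard exponential.*

*a) If $q=1$ and $\theta_1=\theta\in(0,1)$, the range of $R^2$ on $\mathbb P_1(y)$ is $[R_F^2,R_+^2]$, and*

$$R_+^2=R_F^2+(1-\theta)^2(1-R_F^2)=R_F^2+\frac{1-\theta}{1+\theta}\,(R_N^2-R_F^2).$$

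*b) For any $q$ and any $r>q$, the range of $R^2$ on $\mathbb P_r(y)$ is $[R_F^2,1)$.*

**Proof.** Appendix A.7. ■

Part a) shows that the upper bound of Proposition 1 can be attained while lying strictly between $R_F^2$ and $R_N^2$. Both parts show that Proposition 2 fails without regularity, and part b) shows the same for Proposition 3. In particular, "every $c>0$" in condition (i) cannot be weakened to "some $c>0$".

### 4.2 A Numerical Example: Inflation

RW apply (1) to Stock and Watson's (2007) MA(1) model for the change in US inflation. For 1984–2004 the estimate is $\theta=0.656$, so that $R_F^2=0.301$ and $R_N^2=0.699$. Table 1 keeps this value and varies the distribution of an IID innovation. The distributions are illustrative and have not been estimated.

**Table 1. Sharp upper limits for $R^2$ when $\theta=0.656$**

| Distribution of $\varepsilon_t$ | $\kappa$ | Maximum, $r=1$ | Supremum, any $r>1$ |
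|---|---|---|---|
| Gaussian | 1 | 0.699 | 1 |
| Mixture $0.9\,N(0,1)+0.1\,N(0,16)$ | 0.4 | 0.460 | 0.581 |
| Any bounded distribution | 0 | 0.301 | 0.301 |
| Centred exponential | 0 | 0.384 | 1 |

All four rows have the same autocorrelations, and every entry covers the whole of $\mathbb P_r(y)$. The first three rows satisfy condition (i) and follow from Corollary 1. The last follows from Proposition 5.

The mixture has variance 2.5. Removing an $N(0,1)$ component leaves a distribution with an atom, which has no further Gaussian component, so $\kappa=0.4$. For this mixture the limit with arbitrarily many predictors is below RW's bound for a single predictor.

## 5 Discussion and implications for empirical prediction problems

### 5.1 What needs to be known about $y_t$?

Partial knowledge of the distribution is enough to tighten (1). By (10) and the Cauchy–Schwarz inequality, any non-constant, square-integrable function $f_t$ of $\eta_t,\eta_{t+1},\dots$ gives

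$$R^2\le R_N^2-\frac{\operatorname{cov}(y_t-\eta_t,f_t)^2}{\sigma_y^2\operatorname{var}(f_t)}\qquad\text{on }\mathbb P_q(y).$$

The choice $f_t=\eta_t^2$ uses moments only up to order four. Similarly, by (7), a single value of the innovation's characteristic function bounds $\kappa$ from above. This is the direction needed in Propositions 2 and 3.

### 5.2 Limits of the results

These are population results for constant parameters. They rely on the serial independence in A2, and do not cover disturbances that are only uncorrelated or that have stochastic volatility. They allow exact cancellation, but do not measure how much data is needed to detect a nearly cancelling predictor.

We do not claim that (12) is sharp. Nor have we found the exact range over all systems when $y_t$ fails condition (i), except in the cases of Proposition 5.

## 6 Conclusions

With IID ARMA innovations, the upper bound in (1) is attainable only for Gaussian series. For regular systems, the room for a multivariate model to beat the ARMA forecast is proportional to the Gaussian share of the innovation. This remains true however many predictors are hidden from the autocovariances. The distribution of $y_t$ can therefore limit its predictability even when the number of predictors is unknown.

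# Appendix

## A Proofs and Derivations

We use three classical results.

- **Darmois–Skitovich** (Kagan, Linnik and Rao, 1973). If two finite linear forms in independent random variables are independent, then each variable with a non-zero coefficient in both is Gaussian.
- **Hadamard.** A zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Two non-zero entire functions of order at most one with the same zeros, counted with multiplicity, differ by a factor $\exp(c_0+c_1z)$.
- **Lévy–Khintchine.** An infinitely divisible vector has a unique Lévy measure. If it has mean zero and finite variance, it is distributed as a Gaussian vector plus an independent compensated sum of jumps with that measure.

### A.1 The Moving Average Form

Let $d(z)=\det(I-\Lambda z)$. Then (5) gives $d(L)y_t=[Z]_t$, where

$$Z_t(z)=d(z)u_t+z\,\boldsymbol\beta'\operatorname{adj}(I-\Lambda z)\mathbf v_t.$$

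This has degree at most $r$ and constant term $u_t$. So $d(L)y_t$ is independent of $(y_s)_{s<t-r}$, and hence uncorrelated with $\varepsilon_s$ for $s<t-r$. It follows that $d\theta/\lambda$ is a polynomial of degree at most $r$. Since $\theta$ and $\lambda$ are coprime, $d=\lambda\mu$ with $\deg\mu\le r-q$. This proves (6). Under A3, $\deg\mu=r-q$.

Conversely, let $d(z)=1+\sum_{j=1}^rd_jz^j$ be real with no zeros in the closed unit disc. Let $Z_t$ be IID, centred and square-integrable, with degree at most $r$. Set $x_{r+1,t}=0$ and

$$y_t=x_{1,t-1}+Z_{0,t},\qquad x_{j,t}=x_{j+1,t-1}-d_jx_{1,t-1}+(Z_{j,t}-d_jZ_{0,t}),\quad 1\le j\le r.$$

This has the form (5), with a companion matrix satisfying $\det(I-\Lambda z)=d(z)$. Repeated substitution gives $d(L)y_t=[Z]_t$. ■

### A.2 Proof of Proposition 1

**The inequalities.** Write $\hat y_t=\boldsymbol\beta'\mathbf x_{t-1}$, so that $\operatorname{var}(\hat y_t)=R^2\sigma_y^2$. Since $u_t$ is independent of $\mathcal H_t$, we have $E(y_t\mid\mathcal H_t)=E(\hat y_t\mid\mathcal H_t)$. Hence $R_-^2\le R^2$, for any $r$. The linear forecast is $\mathcal H_t$-measurable, so $R_F^2\le R_-^2$.

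When $r=q$, (6) shows that $\lambda(L)y_s$ is a function of $\mathbf w_{s-q},\dots,\mathbf w_s$. Thus $\mathcal G_t\subset\sigma(\mathbf w_s:s\ge t)$, which is independent of $\hat y_t$. Therefore $E(y_t\mid\mathcal G_t)=E(u_t\mid\mathcal G_t)$, whose variance is at most $\sigma_u^2$. This gives $R^2\le R_+^2$.

By (3), $y_t-\eta_t$ is linear in past values of $\eta$, so it is uncorrelated with $\eta_t$. The decomposition

$$E(y_t\mid\mathcal G_t)=\eta_t+E(y_t-\eta_t\mid\mathcal G_t)$$

is therefore orthogonal. This gives (10) and $R_+^2\le R_N^2$.

**Strictness.** Let $\varepsilon_t$ be IID and $q\ge1$. If $\varepsilon_t$ is Gaussian, then $\eta_t$ is IID and (10) vanishes.

Conversely, suppose that (10) vanishes. The $\sigma$-field $\mathcal G_0$ is generated by

$$S_n=\theta(L)\varepsilon_{n+q}=\sum_j\psi_{j-n}\varepsilon_j,\qquad n\ge0,$$

where $\psi_j=0$ outside $0\le j\le q$ and $\psi_0=\prod_i(-\theta_i)\neq0$. It is thus independent of $y_0-\varepsilon_0$, and so $E(\varepsilon_0-\eta_0\mid\mathcal G_0)=0$. By (3),

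$$\varepsilon_0-\eta_0=\sum_{j\ge0}b_j\varepsilon_j,\qquad b_0=1-\psi_0^2\ne0.$$

Let $f$ be the logarithm of the characteristic function of $\varepsilon_t$. It is twice continuously differentiable near zero, and $f'(0)=0$. For small $s$ and $\tau$, the identity $E[(\varepsilon_0-\eta_0)\exp(isS_0+i\tau S_n)]=0$ becomes the finite sum

$$\sum_jb_jf'(s\psi_j+\tau\psi_{j-n})=0.$$

Differentiate in $\tau$ at zero, and subtract the same equation at $s=0$. With $\delta_j=b_j\{f''(s\psi_j)-f''(0)\}$, this gives

$$\sum_j\delta_j\psi_{j-n}=0\qquad\text{for all }n\ge0.$$

Now $\delta_j=0$ for $j>q$, and $\psi_0\ne0$. Taking $n=q,q-1,\dots,0$ in turn shows that every $\delta_j$ vanishes. From $\delta_0=0$, the function $f''$ is constant near zero. The characteristic function therefore agrees with a Gaussian one near zero. So $\varepsilon_t$ has Gaussian moments, and is Gaussian. ■

**A consequence.** Let $\mu$ and $h$ be as in Proposition 2. Suppose that $G_t$ is IID and centred, with degree at most $r$, and that $[G]_t$ has $c$ times the autocovariances of $\mu(L)\theta(L)\varepsilon_t$. Then

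$$c\,h\,\sigma_\eta^2\le\operatorname{var}G_t(0)\le c\,\sigma_\varepsilon^2. \tag{13}$$

For $c>0$ this is (1), applied to the MA$(r)$ process $[G]_t$ and the $r$-predictor system that Appendix A.1 builds from $G_t$. For $c=0$ it holds because $\operatorname{var}[G]_t=\sum_j\operatorname{var}G_{j,t}$.

### A.3 A Gaussian Splitting Lemma

The following lemma is the main step. We identify polynomials of degree at most $n$ with their coefficient vectors in $\mathbb R^{n+1}$.

**Lemma 1** *Let $Z_t$ be IID copies of a centred, square-integrable random polynomial $Z$ of degree at most $n$. Suppose that at least one of the following holds:*

*(i) $E\exp(a'Z)<\infty$ for all $a\in\mathbb R^{n+1}$;*

*(ii) $Z$ is linear in finitely many independent, centred, square-integrable shocks;*

*(iii) $Z$ is infinitely divisible.*

*Suppose that $[Z]_t=m(L)Y_t$, where $Y_t$ is finitely dependent and $m$ is a real polynomial of degree $\ell\le n$ with $m(0)\ne0$. Then $Z$ is distributed as $G+mU$, where $G$ and $U$ are independent centred random polynomials, $G$ is Gaussian of degree at most $n$, and $U$ has degree at most $n-\ell$.*

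**Proof.** The case $\ell=0$ is trivial, so let $\ell\ge1$. The multiples of $m$ form a subspace of $\mathbb R^{n+1}$, with orthogonal complement

$$N=\Big\{\zeta:\ \sum_{j=0}^\ell m_j\zeta_{i+j}=0\ \text{ for }0\le i\le n-\ell\Big\}.$$

We must write $Z$ as a Gaussian vector plus an independent vector in $N^\perp$.

*Step 1: two independent linear forms.* Fix $\zeta\in N$. Since $m_0m_\ell\ne0$, it extends to a two-sided sequence that satisfies the same recursion for every integer $i$. Write $\zeta^{(t)}=(\zeta_t,\dots,\zeta_{t+n})'$, so that $\zeta^{(0)}=\zeta$. Define

$$W=\sum_{|t|\le T}\zeta_t[Z]_t,\qquad \mathbf S=([Z]_0,\dots,[Z]_n)'.$$

Substitute $[Z]_t=m(L)Y_t$. By the recursion, the coefficient of $Y_s$ in $W$ vanishes for $-T\le s\le T-\ell$. The vector $\mathbf S$ involves only $Y_{-\ell},\dots,Y_n$. For large $T$, finite dependence makes the three blocks $(Y_s)_{s<-T}$, $(Y_s)_{-\ell\le s\le n}$ and $(Y_s)_{s>T-\ell}$ mutually independent. Fix such a $T\ge2n$. Then $W$ and $\mathbf S$ are independent.

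For $a=(a_0,\dots,a_n)'$, put $D_ta=(a_t,\dots,a_{t+n})'$, with $a_j=0$ outside $0\le j\le n$. In terms of the $Z_t$,

$$W=\sum_{|t|\le n}\zeta^{(t)\prime}Z_t+B,\qquad a'\mathbf S=\sum_{|t|\le n}(D_ta)'Z_t, \tag{14}$$

where $B$ is a finite linear form in the $Z_t$ with $|t|>n$.

*Step 2: cases (ii) and (iii).* Take $a=\zeta$. Then $Z_0$ enters both forms in (14) as $\zeta'Z_0$.

In case (ii), write $Z=\sum_ie_ig_i$, with fixed vectors $g_i$. If $g_i\notin N^\perp$, choose $\zeta\in N$ with $\zeta'g_i\ne0$. By Darmois–Skitovich, $e_i$ is Gaussian. Let $G$ be the sum of these terms. The remaining terms lie in $N^\perp$ and are independent of $G$.

In case (iii), let $\Pi$ be the Lévy measure of $Z$. The pair $(W,\zeta'\mathbf S)$ is infinitely divisible. Away from the origin, its Lévy measure dominates the image of $\Pi$ under $x\mapsto(\zeta'x,\zeta'x)$. Its coordinates are independent, so by uniqueness its Lévy measure is carried by the two axes. Hence $\zeta'x=0$ for $\Pi$-almost every $x$. Letting $\zeta$ run over a basis of $N$ shows that $\Pi$ is carried by $N^\perp$. The Lévy–Khintchine decomposition is then the one required.

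*Step 3: case (i), zeros and growth.* The use of Hadamard's theorem here follows the classical proof of Cramér's theorem (see Linnik and Ostrovskii, 1977).

Let $M(a)=E\exp(a'Z)$, an entire function on $\mathbb C^{n+1}$. On $\mathbb R^{n+1}$ let $K=\log M$, which is smooth and convex. For real $z$ and $a$, independence gives

$$E\exp(zW+a'\mathbf S)=E\exp(zW)\,E\exp(a'\mathbf S).$$

Use (14) and cancel the positive factor $E\exp(zB)$. The result is

$$\prod_{|t|\le n}\frac{M(D_ta+z\zeta^{(t)})}{M(D_ta)}=\prod_{|t|\le n}M(z\zeta^{(t)})=:P(z). \tag{15}$$

Both sides are entire in $z$, so (15) holds for all complex $z$ and real $a$. The right-hand side does not depend on $a$, and this has two consequences.

First, $z\mapsto M(a+z\zeta)$ has no zeros for any real $a$. Suppose that $M(a+z_0\zeta)=0$. For real $\tau$, apply (15) with $a+\tau\zeta$ in place of $a$ and $z=z_0-\tau$. The factor $t=0$ vanishes, so $P(z_0-\tau)=0$ for every real $\tau$. This forces $P\equiv0$, contradicting $P(0)=1$.

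Second, take logarithms in (15) for real $z$, and differentiate twice at $z=0$. Every term on the left is non-negative. Keeping only the term $t=0$ gives

$$0\le C(a):=\zeta'\nabla^2K(a)\zeta\le(\log P)''(0)\qquad\text{for all real }a.$$

Thus $K(a+x\zeta)$ grows at most quadratically in real $x$. Since $|M(a+z\zeta)|\le M(a+(\operatorname{Re}z)\zeta)$, the function $z\mapsto M(a+z\zeta)$ has order at most two.

Hadamard's theorem now gives, with $b(a)=\zeta'\nabla K(a)$,

$$K(a+x\zeta)=K(a)+x\,b(a)+\tfrac12x^2C(a)\qquad\text{for all real }a,x. \tag{16}$$

*Step 4: case (i), independence.* The left-hand side of (16) is convex in $a$. Dividing by $x^2$ and letting $x\to\infty$ shows that $C$ is convex. It is also bounded, so it is constant. Hence $K+xb$ is convex for every $x$. Dividing by $|x|$ and letting $x\to\pm\infty$ shows that both $b$ and $-b$ are convex, so $b$ is affine.

Let $\Sigma$ be the covariance matrix of $Z$. Then $b(0)=0$, $\nabla b(0)=\Sigma\zeta$ and $C(0)=\zeta'\Sigma\zeta$. Consequently

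$$K(a+\zeta)=K(a)+\zeta'\Sigma a+\tfrac12\zeta'\Sigma\zeta\qquad\text{for all }a\in\mathbb R^{n+1},\ \zeta\in N. \tag{17}$$

Let $G$ be the least squares projection of $Z$, coordinate by coordinate, on the space $\{\zeta'Z:\zeta\in N\}$. Every linear form in $G$ equals $\zeta'Z$ for some $\zeta\in N$. Every linear form in $Z-G$ equals $a'Z$ for some $a$ with $\Sigma a\in N^\perp$. For such a pair, (17) gives

$$\log E\exp(a'Z+\zeta'Z)=K(a)+\tfrac12\zeta'\Sigma\zeta.$$

So $G$ is Gaussian and independent of $Z-G$. Finally, $\zeta'(Z-G)=0$ for $\zeta\in N$, so $Z-G\in N^\perp$. ■

The polynomial $Z_t$ of a regular system meets the corresponding condition of Lemma 1, as does any fixed polynomial multiple of it. For (ii) and (iii) this holds because $Z_t$ is linear in $\mathbf w_t$. For (i), $[Z]_t$ is a finite combination of values of $y$, so it has all exponential moments. It is also the sum of the independent centred variables $Z_{j,t-j}$. Jensen's inequality gives all exponential moments for each of these, and Hölder's inequality gives them for $a'Z_t$.

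### A.4 Proof of Proposition 2

**Necessity.** By (6), $[Z]_t=m(L)e_t$ with $m=\mu\vartheta$. This polynomial has degree exactly $r$, and $m(0)=1$. Apply Lemma 1 with $n=\ell=r$ and $Y_t=e_t$. Without changing $\sigma_u^2$ or the distribution of $y$, we may take

$$Z_t=G_t+mU_t,$$

where $G_t$ and $U_t$ are independent IID sequences, $G_t$ is Gaussian and $U_t$ is scalar.

Since $m$ has no zeros on the unit circle, $m(L)$ has an absolutely summable two-sided inverse. Applying it gives

$$e_t=g_t+U_t,\qquad g_t=m(L)^{-1}[G]_t.$$

The process $g_t$ is Gaussian and independent of the process $U_t$. It is white noise because $e_t$ and $U_t$ both are. Write its variance as $c\sigma_e^2$. Definition 2 gives $c\le\kappa$.

Now $[G]_t=m(L)g_t$ has $c$ times the autocovariances of $m(L)e_t=\mu(L)\theta(L)\varepsilon_t$, so (13) applies. Also $\sigma_u^2=\operatorname{var}G_t(0)+(1-c)\sigma_e^2$. Hence

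$$(1-c)\sigma_e^2+c\,h\,\sigma_\eta^2\ \le\ \sigma_u^2\ \le\ (1-c)\sigma_e^2+c\,\sigma_\varepsilon^2.$$

Because $h\sigma_\eta^2\le\sigma_e^2\le\sigma_\varepsilon^2$, this interval expands as $c$ increases. Replacing $c$ by $\kappa$ gives (11).

**Attainment.** Write $e_t$ in distribution as $U_t+g_t$, where the two sequences are IID and independent, and $g_t\sim N(0,\kappa\sigma_e^2)$. For $\alpha\in[0,1]$, take further independent IID sequences

$$g_{1,t}\sim N(0,\alpha\kappa\sigma_\varepsilon^2),\qquad g_{2,t}\sim N\big(0,(1-\alpha)\kappa h\sigma_\eta^2\big).$$

Let $\mu^N(z)=\prod_j(1-\mu_j^{-1}z)$, and put

$$Z_t=\mu\vartheta\,U_t+\mu\theta\,g_{1,t}+\mu^N\theta^Ng_{2,t}.$$

On the unit circle,

$$\sigma_e^2|\mu\vartheta|^2=\sigma_\varepsilon^2|\mu\theta|^2=h\sigma_\eta^2|\mu^N\theta^N|^2.$$

So the Gaussian part of $[Z]_t$ has the same spectrum as $m(L)g_t$, and therefore the same distribution. Thus the process $[Z]_t$ is distributed as $m(L)e_t$.

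The system that Appendix A.1 builds from $Z_t$ and $d=\lambda\mu$ therefore belongs to $\mathbb P_r(y)$. It is regular by condition (ii), and

$$\sigma_u^2=(1-\kappa)\sigma_e^2+\kappa\{\alpha\sigma_\varepsilon^2+(1-\alpha)h\sigma_\eta^2\}.$$

As $\alpha$ runs over $[0,1]$, its $R^2$ takes every value in (11). ■

### A.5 Proof of Proposition 3

The lower bound was proved for every $r$ in Appendix A.2.

Let $Y_t=\nu(L)\lambda(L)y_t$ and $n_0=q+k$. By (6), $[\nu Z]_t=\mu(L)Y_t$. Apply Lemma 1 to $\nu Z_t$, with $n=r+k$ and $m=\mu$. We may take $\nu Z_t=G_t+\mu U_t$, where the two IID sequences are independent, $G_t$ is Gaussian and $\deg U_t\le n_0$. Evaluating at zero gives $\sigma_u^2\ge\operatorname{var}U_t(0)$. Moreover,

$$Y_t=Y_t^G+[U]_t,\qquad Y_t^G=\mu(L)^{-1}[G]_t.$$

The autocovariances of $Y_t=\nu(L)\theta(L)\varepsilon_t$ and of $[U]_t$ vanish beyond lag $n_0$. So do those of the Gaussian process $Y_t^G$. For each of the two independent processes $Y^G$ and $[U]$, therefore, the values before $t$ are independent of the values from $t+n_0$ onwards. The same then holds for $Y$. Since $y_t-\varepsilon_t$ is a centred function of $(Y_s)_{s<t}$,

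$$E(y_t\mid\mathcal G_t^\nu)=E(\varepsilon_t\mid\mathcal G_t^\nu).$$

Applying the causal filter $\{\nu(L)\theta(L)\}^{-1}$ to $Y_t$ gives

$$\varepsilon_t=g_t+U_t(0)+\delta_t,$$

where $g_t$ is linear in $Y^G$, and $\delta_t$ is linear in $(U_s)_{s<t}$. The term $g_t$ is Gaussian and independent of the other two, so $\operatorname{var}g_t\le\kappa(\varepsilon_t)\sigma_\varepsilon^2$.

The $\sigma$-field $\mathcal G_t^\nu$ is contained in the one generated by $Y^G$ and $(U_s)_{s\ge t}$. It is therefore independent of $\delta_t$, and

$$\operatorname{var}E(y_t\mid\mathcal G_t^\nu)\le\operatorname{var}\{g_t+U_t(0)\}\le\kappa(\varepsilon_t)\sigma_\varepsilon^2+\sigma_u^2.$$

Dividing by $\sigma_y^2$ gives (12).

The proof that $R_+^2\le R_N^2$ did not use coprimality. Applied to the pair $(\nu\lambda,\nu\theta)$, it gives $\operatorname{var}E(y_t\mid\mathcal G_t^\nu)\ge\sigma_\eta^2\prod_j|\nu_j|^2$. This is the last claim. ■

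### A.6 Proof of Proposition 4

Take any system in $\mathbb P_r(y)$, with $Z_t$ and $\mu$ as in (6). Since $y_t$ is bounded, so is $[Z]_t$. Its summands $Z_{j,t-j}$ are independent, so $Z_t$ is bounded too.

Let $g_i\in\mathbb R^{r+1}$ be the coefficient vector of $\mu\gamma_i$. Its first and last entries, $g_{i,0}$ and $g_{i,r}$, are non-zero. Put $\tilde Z_t=\sum_ie_{i,t}g_i$. Then the processes $[Z]_t$ and $[\tilde Z]_t$ have the same distribution.

Let $M$ and $\tilde M$ be the moment generating functions of $Z_t$ and $\tilde Z_t$, and let $M_i$ be that of $e_{i,t}$. All are entire, and $\tilde M(a)=\prod_iM_i(g_i'a)$. The second identity in (14), with $n=r$, gives

$$\prod_{|t|\le r}M(D_ta)=\prod_{|t|\le r}\tilde M(D_ta),\qquad a\in\mathbb C^{r+1}. \tag{18}$$

The zero set of $\tilde M$ is a locally finite union of hyperplanes $H=\{a:g_i'a=z_0\}$. Each such $H$ contains the point $(z_0/g_{i,0},0,\dots,0)'$, at which $D_ta=0$ for all $t>0$. It also contains $(0,\dots,0,z_0/g_{i,r})'$, at which $D_ta=0$ for all $t<0$. Since $M(0)=\tilde M(0)=1$, no factor in (18) with $t\ne0$ vanishes identically on $H$.

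Orders of vanishing along $H$ add under multiplication. So $M$ and $\tilde M$ vanish to the same order along every such $H$. Locally, $\tilde M$ is a non-vanishing function times a finite product of the affine functions that define these hyperplanes. Hence $Q=M/\tilde M$ is entire. By (18), $\prod_tQ(D_ta)=1$, so $Q$ has no zeros.

Now set $a=(z,0,\dots,0)'$. The functions $E\exp(zu_t)$ and $E\exp(z\tilde Z_t(0))$ have the same zeros, with multiplicity, and both have order at most one. By Hadamard's theorem their logarithms differ by an affine function. Comparing second derivatives at zero gives

$$\sigma_u^2=\operatorname{var}\tilde Z_t(0)=\sum_i\gamma_i(0)^2\operatorname{var}(e_{i,t}).\qquad■$$

### A.7 Proof of Proposition 5

**A predictable IID sequence.** Fix $\rho\in(0,1)$ and $b\in[0,1-\rho]$. With $J$ and $J'$ independent standard exponentials, let $(A_t,B_t)$ be IID copies of the mixture

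$$(A,B)=\begin{cases}(0,\,bJ')&\text{with probability }b,\\ (J,\,0)&\text{with probability }\rho,\\ (J,\,bJ')&\text{with probability }1-b-\rho.\end{cases}$$

Then $\operatorname{var}A=1-b^2$. Adding the three cases gives, for $s,\tau\ge0$,

$$E\exp(-sA-\tau B)=\frac{1+b(s+\rho\tau)}{(1+s)(1+b\tau)}. \tag{19}$$

Define

$$d_t=\sum_{j\ge0}\rho^jB_{t-j},\qquad \xi_t=d_{t-1}+A_t.$$

The process $d_t$ is the exponential autoregression of Gaver and Lewis (1980). By (19), its Laplace transform is a telescoping product equal to $1/(1+b\tau)$. Since $d_t=\rho d_{t-1}+B_t$,

$$E\exp(-s\xi_t-\tau d_t)=\frac{E\exp(-sA-\tau B)}{1+b(s+\rho\tau)}=\frac1{(1+s)(1+b\tau)}.$$

So $\xi_t$ is standard exponential and independent of $d_t$.

Suppose that $\xi_1,\dots,\xi_{t-1},d_{t-1}$ are mutually independent. The pair $(\xi_t,d_t)$ is a function of $(d_{t-1},A_t,B_t)$, so it is independent of $(\xi_1,\dots,\xi_{t-1})$. Hence $\xi_1,\dots,\xi_t,d_t$ are mutually independent. By induction and stationarity, $\xi_t$ is IID, and we may take $\varepsilon_t=\xi_t-1$.

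Let $V_t(z)$ be the polynomial $A_t+(B_t-\rho A_t)z$ minus its mean. Then

$$(1-\rho L)\varepsilon_t=[V]_t,\qquad \operatorname{var}V_t(0)=1-b^2. \tag{20}$$

**Part a).** Take $\rho=\theta$ and $Z_t=V_t$. By (20) and Appendix A.1, this defines a system in $\mathbb P_1(y)$ with

$$R^2=R_F^2+b^2(1-R_F^2),\qquad 0\le b\le1-\theta.$$

By Proposition 1, it remains to show that $R_+^2$ equals the value at $b=1-\theta$. Calculations of the following kind for MA(1) processes go back to Shepp, Slepian and Wyner (1980).

Condition on $\xi_j-\theta\xi_{j-1}$ for $1\le j\le n$. Then $\xi_j=\theta^j\xi_0+c_j$, with the $c_j$ known. The change of variables has unit Jacobian. So the conditional density of $\xi_0$ is proportional to $\exp(-\xi_0\sum_{j=0}^n\theta^j)$ on the half-line where $\xi_0,\dots,\xi_n$ are all non-negative. Its variance is $(\sum_{j=0}^n\theta^j)^{-2}$.

Martingale convergence in $L^2$ now gives $E\operatorname{var}(\varepsilon_0\mid\mathcal G_0)=(1-\theta)^2$. Since $y_0-\varepsilon_0$ is independent of $\mathcal G_0$,

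$$\operatorname{var}E(y_0\mid\mathcal G_0)=1-(1-\theta)^2.$$

As $1/\sigma_y^2=1-R_F^2$, this is the first formula for $R_+^2$. The second follows from $R_N^2-R_F^2=(1-\theta^2)(1-R_F^2)$.

**Part b).** By (13) with $c=1$, every system in $\mathbb P_r(y)$ has $R_F^2\le R^2<1$. Given $b\in[0,1)$, choose $\rho\in(0,1)$ with $\rho\le1-b$, and put

$$\mu(z)=(1-\rho z)^{r-q},\qquad Z_t(z)=(1-\rho z)^{r-q-1}\theta(z)V_t(z).$$

By (20), $[Z]_t=\mu(L)\theta(L)\varepsilon_t$, and $Z_t$ has degree at most $r$. The resulting system belongs to $\mathbb P_r(y)$ and has $R^2=R_F^2+b^2(1-R_F^2)$. These values fill $[R_F^2,1)$. ■
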